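# A BERNSTEIN–VON MISES THRESHOLD FOR GENERALIZED BELIEF TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner's belief reports both an estimate and a degree of confidence. For Bayesian learners, the Bernstein–von Mises theorem guarantees that this confidence is asymptotically correct. We ask how far the guarantee extends into Generalized Belief Transport (GBT), where a weight $\epsilon_\eta$ on the data marginal interpolates between Bayesian and cooperative inference. On log-linear hypothesis spaces, we prove that every interpolating learner is consistent and becomes exactly as confident as a Bayesian. Its accuracy, however, has a phase transition when $\epsilon_\eta$ reaches the entropic weight $\epsilon_P$. A learner given the true data distribution is overconfident for every $\epsilon_\eta>0$, and its credible regions have vanishing coverage once $\epsilon_\eta\ge\epsilon_P$. A learner that must estimate the distribution does better: it is efficient and calibrated whenever $\epsilon_\eta<\epsilon_P$. This threshold is sharp. On the full simplex, calibration fails at and beyond it for every analytic prior except one, the Dirichlet prior matching the learner's pseudo-counts. Under misspecification, we show that beliefs converge to the minimizer of the Kullback–Leibler divergence minus a Rényi divergence.

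## 1 INTRODUCTION

An agent that acts on its beliefs needs to know how far to trust them. In regular models, Bayesian inference provides this. The posterior becomes a Gaussian centered at the maximum likelihood estimate, so a region holding 95% of the belief contains the truth about 95% of the time (van der Vaart, 1998).

Generalized Belief Transport (Wang et al., 2023) places Bayesian inference in a cube of learners with parameters $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$. On the face $\epsilon_\theta=\infty$, every learner applies Bayes' rule, with a likelihood recomputed in each round by unbalanced optimal transport. This face joins Bayesian inference ($\epsilon_\eta=0$) to cooperative inference ($\epsilon_\eta=\infty$). Existing theorems on this face treat the two ends, for finitely many hypotheses, and concern whether the learner becomes confident. We ask: *which learners in between are entitled to their confidence?*

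We answer this with three results. First, we identify the hypothesis each learner converges to, even when the truth lies outside its model (Sec. 3.1). Second, we derive an almost sure expansion of its error, which has three regimes determined by $\epsilon_\eta/\epsilon_P$ alone (Sec. 3.2). Third, we determine when the Bernstein–von Mises theorem holds, and obtain a characterization of the Dirichlet prior (Sec. 4). All proofs are in Appendix A.

**Notations.** Products $\odot$, quotients, powers and logarithms of vectors are taken entrywise. The empirical distribution of the data $d_1,\dots,d_k$ is $\hat\eta_k$, and $\bar\varphi_k=\frac1k\sum_{t\le k}\varphi(d_t)$. A sequence is $O_*(k^\beta)$ if it is $O(k^{\beta+\delta})$ for every $\delta>0$.

## 2 GBT ON A CONTINUUM OF HYPOTHESES

### 2.1 HYPOTHESES AND PRIORS

Data are drawn independently from a positive distribution $\eta$ on $\mathcal D=\{1,\dots,n\}$. Hypotheses $h\in\mathcal H\subseteq\mathbb R^r$, $r\ge1$, are log-linear:
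$$p_h(i)\propto\kappa_i\,e^{s(i)\cdot h},$$
where $\kappa_i>0$ and the vectors $s(i)$ affinely span $\mathbb R^r$. Translating $s$ does not change $p_h$, so in the analysis we take $\mathbb E_\eta s=0$. We allow two kinds of hypothesis space.

* **Compact models:** $\mathcal H$ is compact and convex with nonempty interior.
* **The full model:** $\mathcal H=\mathbb R^{n-1}$, so that $p_h$ ranges over the whole open simplex.

Throughout, the prior $\theta_0$ has density $e^{-\rho}$ on $\mathcal H$ with $\rho$ Lipschitz. We call it *analytic* if $\rho$ is also real analytic. In the full model, Dirichlet distributions $\mathrm{Dir}(\cdot)$ for $p_h$ and their finite mixtures are analytic priors.

The cost is $C(i,h)=-\epsilon_P\log p_h(i)$, up to a function of $h$ that does not affect the plan. This includes the quadratic cost $|z_i-h|^2$ for data points $z_i\in\mathbb R^r$.

### 2.2 THE TRANSPORT PLAN

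Fix $\epsilon_P\in(0,\infty)$, $\epsilon_\eta\in[0,\infty)$ and $\epsilon_\theta=\infty$, and set
$$a=\frac{\epsilon_\eta}{\epsilon_P+\epsilon_\eta}\in[0,1).$$
A plan with hypothesis marginal $\theta$ has the form $q(i,h)\theta(dh)$, where each $q(\cdot,h)$ is a distribution on $\mathcal D$. Given a data marginal $\eta'$, the GBT objective is, up to a constant,
$$\epsilon_P\int \mathrm{KL}\big(q(\cdot,h)\,|\,p_h\big)\,d\theta+\epsilon_\eta\,\mathrm{KL}\Big(\int q(\cdot,h)\,d\theta\,\Big|\,\eta'\Big).\tag{1}$$

**Proposition 1.** *For positive $\eta'$, the $\theta$-a.e. unique minimizer of (1) is $q(\cdot,h)=u\odot p_h/\langle u,p_h\rangle$. Here $u$ is the positive solution, unique up to scale, of*
$$u\propto(\eta'/m)^a,\qquad m=\int p_h\,dv,\qquad v(dh)\propto\frac{\theta(dh)}{\langle u,p_h\rangle},\tag{2}$$
*with $v$ normalized to be a probability measure.*

In round $k$ the learner solves (1) for $(\eta_{k-1},\theta_{k-1})$, obtaining $q_k,u_k,m_k,v_k$. It then normalizes row $d_k$ of the plan, so that
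$$\theta_k(dh)\propto\theta_0(dh)\prod_{t\le k}\frac{p_h(d_t)}{\langle u_t,p_h\rangle}.\tag{3}$$
Thus a GBT learner is a Bayesian who assumes that the data were selected with weights $u_t$, and who derives those weights from its own belief.

We study both sequential models of Wang et al. (2023). In (**PS**) the learner is given $\eta_k=\eta$. In (**RS**) it uses $\eta_k\propto n_k:=n_0+k\hat\eta_k$, where $n_0$ is a positive vector of pseudo-counts.

## 3 ASYMPTOTIC BEHAVIOR OF THE BELIEF

### 3.1 THE TARGET

Let $D_a(\eta|p)=\frac1{a-1}\log\sum_i\eta(i)^ap(i)^{1-a}$ be the Rényi divergence, and put
$$V(h)=\mathrm{KL}(\eta|p_h)-D_a(\eta|p_h).$$
Write $\mu_k$ and $\Sigma_k$ for the mean and covariance of $\theta_k$.

**Theorem 2.** *$V$ has a unique minimizer $h_a$ on $\mathcal H$. In both (**PS**) and (**RS**), $\theta_k\to\delta_{h_a}$ weakly, almost surely. If $h_a$ is interior, then almost surely*
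$$\big\|\theta_k-\mathcal N\big(\mu_k,(kJ)^{-1}\big)\big\|_{TV}\to0\qquad\text{and}\qquad k\Sigma_k\to J^{-1},$$
*where $J=\mathrm{Cov}_{q^*}(s)$ and $q^*\propto\eta^a\odot p_{h_a}^{1-a}$. If $\eta=p_{h^*}$ for some $h^*\in\mathcal H$, then $h_a=h^*$, $q^*=\eta$, and $J$ is the Fisher information.*

Wang et al. (2023) leave open which hypothesis should be the target when the truth is outside $\mathcal H$. Theorem 2 gives the one that is reached. At $a=0$ it is the KL projection of $\eta$. As $a\to1$, the criterion $V/(1-a)$ tends to $\frac12\mathrm{Var}_\eta\log(\eta/p_h)$.

The theorem needs $\epsilon_\eta<\infty$. For the cooperative (**PS**) learner both marginals are exact, so $\mathbb E\,\theta_k=\theta_0$, and no deterministic point mass can be the limit.

### 3.2 THE ERROR

From now on, assume that $h_a$ is interior. Define two functions on $\mathcal D$, both of mean zero under $\eta$:
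$$\zeta(i)=\begin{cases}0&\text{in (PS)},\\ s(i)\,q^*(i)/\eta(i)&\text{in (RS)},\end{cases}\qquad\qquad \xi=s-\zeta.$$

**Theorem 3.** *If $a>0$, there is a random vector $W_0$ such that almost surely*
$$J(\mu_k-h_a)=\frac1k\sum_{t\le k}\Big[\zeta(d_t)+\Big(\frac kt\Big)^{a}\xi(d_t)\Big]+\frac{W_0+o(1)}{k^{1-a}}.\tag{4}$$
*If $a=0$, the same holds with remainder $O_*(1/k)$.*

The factor $(k/t)^a$ is a primacy effect. Early data shape the selection weights through which all later data are read.

**Corollary 4.** *Suppose $\xi\not\equiv0$, as is always the case in (**PS**).*

1. *If $\epsilon_\eta<\epsilon_P$, then $\sqrt k\,J(\mu_k-h_a)$ converges in law to a centered Gaussian with covariance*
$$\mathbb E_\eta\Big[\zeta\zeta^T+\frac{\zeta\xi^T+\xi\zeta^T}{1-a}+\frac{\xi\xi^T}{1-2a}\Big].$$
2. *If $\epsilon_\eta=\epsilon_P$, then $\sqrt{k/\log k}\,J(\mu_k-h_a)$ converges in law to $\mathcal N(0,\mathbb E_\eta\xi\xi^T)$.*
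3. *If $\epsilon_\eta>\epsilon_P$, then $k^{1-a}(\mu_k-h_a)$ converges almost surely to an almost surely nonzero limit.*

The belief has width $k^{-1/2}$ in all three regimes. In the last one, it is an unbounded number of widths away from its target.

## 4 WHICH LEARNERS ARE CALIBRATED

### 4.1 BASICS

In this section $\eta=p_{h^*}$ with $h^*$ interior. Let $h_k^{ML}$ be the maximum likelihood estimate. A learner has the **Bernstein–von Mises (BvM) property** if
$$\big\|\theta_k-\mathcal N\big(h^{ML}_k,(kJ)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability}.$$
Its **credible region** is $\{h:(h-\mu_k)^T\Sigma_k^{-1}(h-\mu_k)\le c_\alpha\}$, where $\mathbb P(\chi^2_r\le c_\alpha)=1-\alpha$ and $0<\alpha<1$. By Theorem 2, the learner's belief in this region tends to $1-\alpha$. The **coverage** is the probability that the region contains $h^*$.

### 4.2 RESULTS

For the (**RS**) learner, $q^*=\eta$ gives $\xi\equiv0$. The error in the estimated data marginal cancels the primacy effect to first order, and for $a>0$, (4) becomes
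$$k^{1-a}J(\mu_k-h_k^{ML})\to W_0\quad\text{almost surely}.\tag{5}$$
For $a\ge1/2$, calibration therefore depends on whether $W_0$ vanishes. Linearization cannot decide this, since the linear noise has cancelled. The next theorem decides it using all orders of the expansion.

**Theorem 5.** *Consider (**RS**) in the full model, with $\epsilon_\eta>0$ and an analytic prior. If $\theta_0=\mathrm{Dir}(n_0)$, then $\theta_k$ is the Bayesian posterior for every $k$, and $W_0=0$. Otherwise $W_0\ne0$ almost surely.*

We can now answer the question of Sec. 1.

**Theorem 6.**

1. *The (**PS**) learner has the BvM property if and only if $\epsilon_\eta=0$.*
2. *The (**RS**) learner has the BvM property whenever $\epsilon_\eta<\epsilon_P$.*
3. *In the full model with an analytic prior, the (**RS**) learner has the BvM property if and only if $\epsilon_\eta<\epsilon_P$ or $\theta_0=\mathrm{Dir}(n_0)$.*

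*The coverage converges to the following limits. The two (**RS**) rows refer to the full model.*

| Learner | $\epsilon_\eta<\epsilon_P$ | $\epsilon_\eta=\epsilon_P$ | $\epsilon_\eta>\epsilon_P$ |
|---|---|---|---|
| (**PS**) | $\mathbb P\big(\chi_r^2\le\frac{\epsilon_P-\epsilon_\eta}{\epsilon_P+\epsilon_\eta}c_\alpha\big)$ | $0$ | $0$ |
| (**RS**), analytic $\theta_0\ne\mathrm{Dir}(n_0)$ | $1-\alpha$ | in $(0,1-\alpha)$ | $0$ |
| (**RS**), $\theta_0=\mathrm{Dir}(n_0)$ | $1-\alpha$ | $1-\alpha$ | $1-\alpha$ |

**Example.** Consider learning the bias of a coin with $\epsilon_\eta=\epsilon_P/2$. The 95% interval of the (**PS**) learner has limiting coverage about 74%, while that of the (**RS**) learner has 95%. Now take $\epsilon_\eta=2\epsilon_P$ and add-one smoothing. The (**RS**) learner has limiting coverage 95% under the uniform prior on the bias, and 0% under the Jeffreys prior.

## 5 RELATED WORK

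The closest work is Wang et al. (2023), which builds on sequential cooperative inference (Wang et al., 2020). It treats $0<\epsilon_\eta<\infty$ on our face through simulations and a conjecture for finite $\mathcal H$. Proposition 1 is the scaling form of Chizat et al. (2018). The case $a=0$ of our results is classical (Berk, 1966; Kleijn and van der Vaart, 2012). Esponda et al. (2021) study convergence of misspecified Bayesians whose beliefs feed back into their learning, and $h_a$ is analogous to a Berk–Nash equilibrium (Esponda and Pouzo, 2016).

Three regimes split at $1/2$ are familiar from urns (Freedman, 1965) and the elephant random walk (Schütz and Trimper, 2004). Our linearized recursion is of that type, and we solve it with the normalization used by Bercu (2018). Lemma 9 is in the spirit of the nonconvergence results of Pemantle (1990). That estimating a known quantity can improve efficiency has precedents (Henmi and Eguchi, 2004). Earlier characterizations of conjugate priors use the form of the posterior mean (Diaconis and Ylvisaker, 1979; Zabell, 1982), and we borrow the integration by parts of the former. We know of no earlier result on the estimation error or coverage of GBT learners with $0<\epsilon_\eta<\infty$.

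## 6 CONCLUSIONS

On well-specified log-linear models, the learners between Bayesian and cooperative inference all find the truth and report the same confidence. That confidence is justified if the learner estimates the data marginal and weights it less than the entropy term. On the full simplex, one analytic prior alone preserves it beyond that point.

Three cases are not settled here: curved families, the (**RS**) learner at $\epsilon_\eta=\infty$, and whether $W_0$ in (5) can vanish for compact models or non-analytic priors.

## A PROOFS

Write $\operatorname{osc}w=\max_iw(i)-\min_iw(i)$.

**Proof of Proposition 1.** Suppose $\operatorname{osc}\log(u/u')\le R$. The corresponding vectors $m,m'$ in (2) then satisfy $\operatorname{osc}\log(m/m')\le R$. So (2) is the fixed point equation of an $a$-contraction on $\mathbb R^n/\mathbb R\mathbf 1$, and has a unique solution.

The resulting $q$ has data marginal $\pi\propto u\odot m$, so the vector $\epsilon_P\log u+\epsilon_\eta\log(\pi/\eta')$ is constant. Hence for any $q'$ with data marginal $\pi'$, the objective exceeds its value at $q$ by $\epsilon_P\int\mathrm{KL}(q'|q)\,d\theta+\epsilon_\eta\mathrm{KL}(\pi'|\pi)$. $\square$

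**Notations.** Almost surely $\hat\eta_k-\eta=O_*(k^{-1/2})$. Our pathwise estimates are for a fixed data sequence with this property and for large $k$. Constants, including those in $\lesssim$, may depend on the sequence.

Let $w_t=\log u_t$ and $w(\eta',h)=a\log(\eta'/p_h)$, both shifted to have sum zero. Put
$$A(h,w)=\log\sum_i\kappa_ie^{s(i)\cdot h+w(i)},\qquad\Phi_k(h)=\sum_{t\le k}A(h,w_t),\qquad L_k(h)=k\bar s_k\cdot h-\Phi_k(h).$$
By (3), $\theta_k\propto e^{L_k-\rho}$. Let $\hat h_k$ be the maximizer of $L_k$ on $\mathcal H$, or $0$ if none exists. Every derivative of $A$ of positive order is bounded, and $\nabla_h^2A$ is uniformly positive definite on bounded sets.

### A.1 CONVERGENCE

**Lemma 7.** *The sequence $(w_k)$ is bounded.*

*Proof.* In a compact model the entries of $m_k$ and $\eta_{k-1}$ are bounded below, and (2) gives the claim.

In the full model, change variables affinely so that $p_h(i)\propto e^{h_i}$, with $h\in\mathbb R^n/\mathbb R\mathbf 1$. Since $v_k\propto\theta_k/p_h(d_k)$, its log-density $\psi$ satisfies
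$$\partial_i\psi=k\hat\eta_k(i)-\sum_{t\le k}q_t(i,h)+O(1)$$
uniformly in $h$ and $k$. The function $p_h(j)e^\psi$ and its gradient are integrable, so $\int\partial_i(p_h(j)e^\psi)\,dh=0$. As $|\partial_i\log p_h(j)|\le1$, this gives
$$\int p_h(j)\sum_{t\le k}q_t(i,h)\,dv_k=\big(k\hat\eta_k(i)+O(1)\big)\,m_k(j).$$

Let $\Lambda_k=\max_{t\le k}\operatorname{osc}w_t$. For $t\le k$ we have $p_h(j)q_t(i,h)\le e^{\Lambda_k}p_h(i)q_t(j,h)$. Comparing the identities for $(i,j)$ and $(j,i)$ yields $\operatorname{osc}\log(\eta/m_k)\le\Lambda_k+o(1)$. By (2), $\operatorname{osc}w_k\le a(\Lambda_k+1)$ for large $k$. For such $k$, an increase $\Lambda_k>\Lambda_{k-1}$ therefore forces $\Lambda_k\le a/(1-a)$. $\square$

**Lemma 8.** *The sequence $(\hat h_k)$ is bounded, $\theta_k(|h-\hat h_k|>k^{-1/3})=O(1/k)$, and $w_{k+1}=w(\eta,\hat h_k)+O(k^{-1/3})$.*

*Proof.* The origin is interior to the convex hull of the $s(i)$. By Lemma 7, $A(h,w_t)\ge c|h|-c'$ for all $t$, with $c>0$. Since $\bar s_k\to0$, the maximizer exists for large $k$ and is bounded.

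Optimality, strong concavity near $\hat h_k$, and concavity elsewhere give
$$L_k(h)-L_k(\hat h_k)\le-ck\min\big(|h-\hat h_k|^2,|h-\hat h_k|\big),\qquad h\in\mathcal H.\tag{6}$$
Also, $L_k$ is $O(k)$-Lipschitz, and the part of $\mathcal H$ within $1/k$ of $\hat h_k$ has volume $\gtrsim k^{-r}$. So the tail probability in the statement is $O(k^re^{-ck^{1/3}})$.

By Lemma 7, $dv_{k+1}/d\theta_k$ is bounded. Hence $m_{k+1}=p_{\hat h_k}+O(k^{-1/3})$, and (2) gives the last claim. $\square$

**Proof of Theorem 2.** Step 1: the potential. The normalizing constant of $p_h$ cancels in $V$, leaving
$$V(h)=\text{const}+\frac1{1-a}\log\sum_i\eta(i)^a\kappa_i^{1-a}e^{(1-a)s(i)\cdot h}.$$
So $V$ is strictly convex and coercive, and $\nabla V(h)=(\nabla_hA)(h,w(\eta,h))$. If $\eta=p_{h^*}$, then $\nabla V(h^*)=\mathbb E_\eta s=0$. This proves the last assertion of the theorem.

Step 2: convergence. Let $\tilde h_k$ minimize $\Phi_k$ on $\mathcal H$. These points are bounded, and strong convexity gives $|\tilde h_k-\hat h_k|\lesssim|\bar s_k|$. By Lemma 8,
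$$w_{k+1}=w(\eta,\tilde h_k)+O(k^{-1/3}).$$
With $\Delta_k=\tilde h_{k+1}-\tilde h_k$,
$$0\ge\Phi_{k+1}(\tilde h_{k+1})-\Phi_{k+1}(\tilde h_k)\ge ck|\Delta_k|^2+\nabla_hA(\tilde h_k,w_{k+1})\cdot\Delta_k.$$
It follows that $\Delta_k=O(1/k)$, and then that
$$V(\tilde h_{k+1})-V(\tilde h_k)\le-ck|\Delta_k|^2+O(k^{-4/3}).$$
Hence $\sum_kk|\Delta_k|^2<\infty$.

By Cauchy–Schwarz, $\max_{\delta k\le t\le k}|\tilde h_t-\tilde h_k|\to0$ for every $\delta\in(0,1)$. Therefore $\nabla\Phi_k(\tilde h_k)/k=\nabla V(\tilde h_k)+o(1)$. Optimality gives $\nabla\Phi_k(\tilde h_k)\cdot(\tilde h_k-h_a)\le0$, so
$$V(\tilde h_k)-V(h_a)\le\nabla V(\tilde h_k)\cdot(\tilde h_k-h_a)\le o(1).$$
Thus $\tilde h_k$ and $\hat h_k$ tend to $h_a$. By Lemma 8, $\theta_k\to\delta_{h_a}$ and $w_k\to w^*:=w(\eta,h_a)$.

Step 3: Gaussian shape. Let $h_a$ be interior. Then $\nabla L_k(\hat h_k)=0$ for large $k$, and $J_k:=\nabla^2\Phi_k(\hat h_k)/k$ satisfies
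$$|J_k-J|\lesssim|\hat h_k-h_a|+\frac1k\sum_{t\le k}|w_t-w^*|\to0.\tag{7}$$
Let $\pi_k$ be the density of $z=\sqrt k(h-\hat h_k)$ under $\theta_k$, and let $\phi_k$ be the density of $\mathcal N(0,J_k^{-1})$. For $|z|\le k^{1/6}$, Taylor's formula gives
$$\pi_k(z)/\pi_k(0)=\exp\Big(-\tfrac12z^TJ_kz+O\big((|z|+|z|^3)/\sqrt k\big)\Big).$$
For larger $|z|$, this ratio is $O(e^{-c|z|})$ by (6). Consequently, for each $l\ge0$,
$$\int(1+|z|)^l\,|\pi_k-\phi_k|\,dz=O(k^{-1/2}).\tag{8}$$
In particular $\mu_k=\hat h_k+O(1/k)$, and both remaining claims follow. $\square$

### A.2 FLUCTUATIONS

**Proof of Theorem 3.** Step 1: linearization. The functions $h\mapsto p_h/\langle e^{w_{k+1}},p_h\rangle$ have uniformly bounded first and second derivatives. Integrating their Taylor expansions at $\hat h_k$, and using (8) and (2), gives
$$w_{k+1}=w(\eta_k,\hat h_k)+O(1/k).\tag{9}$$

Put
$$x_k=J(\hat h_k-h_a),\qquad y_k=x_k-\bar\zeta_k,\qquad U_k=\sum_{t\le k}y_t.$$
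Since $\mathbb E_{q^*}s=\nabla V(h_a)=0$,
$$\nabla_hA(h,w)=J(h-h_a)+\sum_iq^*(i)s(i)\,(w-w^*)(i)+O\big(|h-h_a|^2+|w-w^*|^2\big).$$
By (9), at $w=w_{t+1}$ the middle term equals $a(\bar\zeta_t-x_t)+O_*(1/t)$. Substituting into $\nabla L_k(\hat h_k)=0$ gives
$$y_k=\bar\xi_k+\frac akU_{k-1}+R_k,\qquad|R_k|\lesssim|y_k|^2+\frac1k\sum_{t\le k}|y_t|^2+O_*(1/k).\tag{10}$$

Step 2: a first rate. Let $\nu=1$ if $\xi\equiv0$, and $\nu=1/2$ otherwise. Let $M_k=\sum_{t\le k}|y_t|$. Because $y_k\to0$, (10) shows that for every $\delta>0$,
$$M_k-M_{k-1}=|y_k|\le\frac{a+\delta}{k}M_{k-1}+O_*(k^{-\nu}).$$
Iterating gives $M_k=O_*(k^{\max(a,1-\nu)})$. Hence
$$y_k=O_*\big(k^{-\min(1-a,\nu)}\big),\qquad R_k=O_*\big(k^{-\min(2-2a,1)}\big).\tag{11}$$
This settles the case $a=0$.

Step 3: solving the recursion. Let $a>0$. Set $\gamma_k=\gamma_0\prod_{t\le k}(1+a/t)$, with $\gamma_0$ chosen so that $\gamma_k=k^a(1+O(1/k))$. Then (10) gives
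$$U_k=\gamma_k\sum_{t\le k}\frac{\bar\xi_t+R_t}{\gamma_t}.\tag{12}$$
Using $a/(t\gamma_t)=1/\gamma_{t-1}-1/\gamma_t$, we obtain
$$y_k=\frac{\gamma_{k-1}}k\Big[\sum_{t\le k}\frac{\xi(d_t)}{\gamma_{t-1}}+a\sum_{t<k}\frac{R_t}{\gamma_t}\Big]+R_k.$$
By (11), $R_k=o(k^{a-1})$, and the series
$$W_0=a\sum_t\frac{R_t}{\gamma_t}+\sum_t\big(\gamma_{t-1}^{-1}-t^{-a}\big)\xi(d_t)$$
converge absolutely. Together with $\mu_k=\hat h_k+O(1/k)$, this is (4). $\square$

To show that limits are nonzero, we use the fact that the past cannot predict certain averages of the future. Let $T=\{x\in\mathbb R^n:\sum_ix_i=0\}$ and $X_t=\sqrt t(\hat\eta_t-\eta)\in T$.

**Lemma 9.** *Fix $c>0$ and a degree $j$. Let $E$ be an event, and let $Q$ be a random polynomial map on $T$, of degree at most $j$ and nonconstant on $E$. Both may depend on the whole data sequence. Put*
$$\Psi_k(Q)=\sum_{t>k}\frac1t\Big(\frac kt\Big)^cQ(X_t).$$
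*If $\beta_k$ is a function of $d_1,\dots,d_k$ and $\beta_k-\Psi_k(Q)\to0$ on $E$, then $\mathbb P(E)=0$.*

*Proof.* Regard $\Psi_k$ as a random linear map on a finite-dimensional space of polynomials. For each $k$, let primes denote objects computed after independently resampling all data beyond round $k$.

Every moment of $X_t$ is bounded in $t$, so the terms with $t>Mk$ contribute $O(M^{-c})$ to $\Psi_k$ in $L^1$. By Donsker's theorem, $(\Psi_k,\Psi'_k)$ therefore converges in law to $(\Psi,\Psi')$, where
$$\Psi(Q)=\int_1^\infty t^{-1-c}\,Q(B_t/\sqrt t)\,dt$$
and $\Psi'$ uses $B'$ in place of $B$. Here $B,B'$ are nondegenerate Brownian motions on $T$ that agree on $[0,1]$ and have independent increments afterwards.

The pair $(\mathbf 1_E,Q)$ is a limit in probability of functions of finitely many data. This has two consequences. First, since finitely many data do not affect the limit above, the convergence holds jointly with $(\mathbf 1_E,Q)$, and $(\Psi,\Psi')$ is independent of that pair. Second, $(\mathbf 1_{E'},Q')-(\mathbf 1_E,Q)\to0$ in probability.

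As $\beta_k'=\beta_k$, we get $\mathbf 1_E(\Psi_k(Q)-\Psi_k'(Q))\to0$ in probability. If $\mathbb P(E)>0$, then some deterministic nonconstant $Q$ satisfies $\Psi(Q)=\Psi'(Q)$ almost surely.

Choose $e\in T$ at which the top homogeneous part of this $Q$ is nonzero. By the Cameron–Martin theorem, for each integer $R$ the equality still holds almost surely when $B_t$ is replaced by $B_t+R\min((t-1)_+,1)e$ and $B'$ is kept. The left side is then a nonconstant polynomial in $R$, while the right side does not depend on $R$. This is a contradiction. $\square$

**Lemma 10.** *Suppose $a>1/2$, or $a>0$ and $\xi\equiv0$. Then $k^{1-a}y_k\to W:=W_0+\sum_tt^{-a}\xi(d_t)$ almost surely. On $\{W=0\}$ we have $y_k=O_*(k^{-\nu})$, $R_k=O_*(1/k)$, and*
$$U_k=-\gamma_k\sum_{t>k}\frac{\bar\xi_t+R_t}{\gamma_t}.\tag{13}$$

*Proof.* The series $\sum_tt^{-a}\xi(d_t)$ has independent centered terms with summable variances, so the limit follows from Theorem 3. If $W=0$, then $U_k=o(k^a)$, and (12) becomes (13).

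Suppose $y_k=O_*(k^{-\beta})$ with $\beta\ge1-a$. Then (10) gives $R_k=O_*(k^{-\min(2\beta,1)})$. Inserting this in (13) and then in (10) gives $y_k=O_*(k^{-\min(2\beta,\nu)})$. Starting from (11), finitely many repetitions reach $\beta=\nu$. $\square$

**Proof of Corollary 4.** Parts 1 and 2 follow from (4) and the Lindeberg central limit theorem. The summands are independent, and after scaling they are uniformly $o(1)$. The covariances come from $\frac1k\sum_{t\le k}(k/t)^b\to1/(1-b)$ for $0\le b<1$, and from $\sum_{t\le k}1/t\sim\log k$.

In part 3 the limit is $J^{-1}W$. On $\{W=0\}$, Lemma 10 gives
$$-k^{-1/2}U_k=\sum_{t>k}\frac1t\Big(\frac kt\Big)^{a-1/2}Q(X_t)+o(1),\qquad Q(x)=\sum_ix_i\,\xi(i).$$
Since $\xi$ is centered and nonzero, $Q$ is nonconstant on $T$. Lemma 9 gives $\mathbb P(W=0)=0$. $\square$

### A.3 CALIBRATION

**Proof of Theorem 5.** If $\theta_{k-1}=\mathrm{Dir}(n_{k-1})$, then the mean of $p_h$ is $\eta_{k-1}$. So $u=\mathbf 1$ solves (2), and $\theta_k=\mathrm{Dir}(n_k)$. By induction the learner with prior $\mathrm{Dir}(n_0)$ is Bayesian. It has $\hat h_k=h_k^{ML}$, and hence $W_0=0$.

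Now let $\theta_0\ne\mathrm{Dir}(n_0)$, and work on the event $\{W_0=0\}$. We show that it is null.

Step 1: the ratio to the Dirichlet posterior. Identify $h$ with $p=p_h$, write $x=p-\eta\in T$, and take gradients in $T$. Scale $u_t$ so that $\langle u_t,p\rangle=1+\ell_t\cdot x$ with $\ell_t\in T$. Let $g_0=\log(d\theta_0/d\,\mathrm{Dir}(n_0))$. By (2) and (3),
$$v_k\propto e^{g_k}\,\mathrm{Dir}(n_{k-1}),\qquad g_k=g_0-\sum_{t\le k}\log(1+\ell_t\cdot x).$$

Lemma 10 gives $\hat h_k=h^*+J^{-1}\bar s_k+O_*(1/k)$. In the full model, the parameter of $\eta_k$ has the same expansion. Thus $p_{\hat h_k}=\eta_k+O_*(1/k)$, and (9) gives $\ell_k=O_*(1/k)$. In particular
$$\tau_k:=\sum_{t>k}|\ell_t|^2\to0.$$

We may therefore write $g_k=\text{const}+b_k\cdot x+f-f_k$, where
$$b_k=\nabla g_0(\eta)-\sum_{t\le k}\ell_t,\qquad f_k=\sum_{t>k}\big[\ell_t\cdot x-\log(1+\ell_t\cdot x)\big],$$
$$f=g_0-g_0(\eta)-\nabla g_0(\eta)\cdot x+f_0.$$
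For large $k$, the series $f_k$ converges uniformly on a complex neighborhood of the simplex, and $|\nabla f_k|\lesssim\tau_k$. So $f$ is analytic on the open simplex, and $f=O(|x|^2)$ near $\eta$. The vector $b_k$ is a function of $d_1,\dots,d_k$, and $b_k=O_*(1)$.

Step 2: a recursion for $b_k$. Let $\Gamma(p)=\mathrm{diag}(p)-pp^T$, which is invertible on $T$, and let $N_k=\sum_in_k(i)$. In the coordinates of Lemma 7, $v_k$ has density proportional to $e^{g_k}\prod_ip(i)^{n_{k-1}(i)}$. The gradient of this density integrates to zero, which means
$$N_{k-1}(m_k-\eta_{k-1})=\int\Gamma(p)\nabla g_k\,dv_k.$$

By (2), $\ell_k$ is a smooth function of $(\eta_{k-1},m_k)$ that vanishes on the diagonal. Its derivative in $m_k$ at $(\eta,\eta)$ is $-a\Gamma(\eta)^{-1}$. Since $\int|x|\,dv_k=O_*(k^{-1/2})$, we obtain
$$b_k-b_{k-1}=-\ell_k=\frac ak\Big[\big(I+O_*(k^{-1/2})\big)b_k+\big(I+O_*(k^{-1/2})\big)G_k+O(\tau_k)\Big],\tag{14}$$
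where
$$G_k=\Gamma(\eta)^{-1}\int\Gamma(p)\nabla f\,dv_k.$$
The last integrand is bounded because $\rho$ is Lipschitz.

Solve (14) for $b_{k-1}$. The matrix multiplying $b_k$ has norm at most $1-a/k+O(k^{-4/3})$. Iterating, and using $b_t=o(t^a)$, gives
$$|b_k|\lesssim\sum_{t>k}\frac1t\Big(\frac kt\Big)^a\big(|G_t|+\tau_t\big).$$
With $G_k^*=\sup_{t\ge k}|G_t|$, this and (14) yield $|b_k|+k|\ell_k|\lesssim G_k^*+\tau_k$. Summing squares gives $\tau_k\lesssim(G_k^*+\tau_k)^2/k$. Hence, for large $k$,
$$\tau_k\lesssim(G_k^*)^2/k,\qquad|b_k|\lesssim G_k^*.\tag{15}$$

Step 3: $f$ is not identically zero. Otherwise (15) gives $b_k=0$ and $\tau_k=0$ for large $k$, so $g_k$ is constant. Whenever $g_k$ is constant we have $m_k=\eta_{k-1}$, so $\ell_k=0$ and $g_{k-1}$ is constant. By backward induction $g_0$ is constant, contradicting $\theta_0\ne\mathrm{Dir}(n_0)$.

Step 4: $b_k$ predicts the future. By analyticity, the Taylor series of $f$ at $\eta$ has a lowest nonzero homogeneous term $F$, of some degree $j\ge2$. Put $\sigma=(j-1)/2$. On the whole simplex,
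$$\Gamma(\eta)^{-1}\Gamma(p)\nabla f=\nabla F(x)+O(|x|^j).$$
Let $\dot p$ be the derivative of $p_h$ at $h^*$, and let $z=\sqrt{k-1}\,(h-\hat h_{k-1})$. Step 1 gives
$$\sqrt k\,x=X_k+\dot p\,z+(1+|z|^2)\,O_*(k^{-1/2}).$$
Moreover $dv_k/d\theta_{k-1}=1+O_*(1/k)$, and $J_k=J+O_*(k^{-1/2})$ by (7). So (8) yields
$$k^\sigma G_k=Q(X_k)+O_*(k^{-1/2}),\qquad Q(X)=\int\nabla F(X+\dot p\,z)\,\mathcal N(0,J^{-1})(dz).$$
The top homogeneous part of $Q$ is $\nabla F$, so $Q$ is nonconstant.

By (15), $b_k=O_*(k^{-\sigma})$ and $\tau_k=O_*(k^{-2\sigma-1})$. Now (14) reads
$$b_{k-1}=(1-a/k)\,b_k-ak^{-1-\sigma}Q(X_k)+O_*(k^{-3/2-\sigma}).$$
Iterating as before,
$$-\frac{k^\sigma}{a}\,b_k=\sum_{t>k}\frac1t\Big(\frac kt\Big)^{a+\sigma}Q(X_t)+o(1).$$
For each fixed $j$, Lemma 9 shows that the event $\{W_0=0,\ \deg F=j\}$ is null. Summing over $j$ gives $\mathbb P(W_0=0)=0$. $\square$

**Proof of Theorem 6.** For large $k$, $h_k^{ML}$ solves $\mathbb E_{p_h}s=\bar s_k$. So $h_k^{ML}=h^*+J^{-1}\bar s_k+O_*(1/k)$, which with (4) proves (5). By Theorem 2, the BvM property is equivalent to $\sqrt k(\mu_k-h_k^{ML})\to0$ in probability. For $a=0$ this holds by Theorem 3.

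In (**PS**) with $0<a<1/2$, (4) shows that $\sqrt kJ(\mu_k-h_k^{ML})$ is asymptotically Gaussian with covariance $J\int_0^1(t^{-a}-1)^2dt\ne0$. For $a\ge1/2$, its norm tends to infinity in probability by Corollary 4. This proves part 1. Part 2 follows from (5), and part 3 from (5) and Theorem 5.

Since $k\Sigma_k\to J^{-1}$, the coverage is determined by the limit law of
$$S_k=k(\mu_k-h^*)^TJ(\mu_k-h^*).$$

* In (**PS**), Corollary 4 gives $S_k\to\chi_r^2/(1-2a)$ in law for $a<1/2$, and $S_k\to\infty$ in probability otherwise. Here $1-2a=(\epsilon_P-\epsilon_\eta)/(\epsilon_P+\epsilon_\eta)$.
* In (**RS**), $S_k\to\chi^2_r$ in law whenever the BvM property holds.
* In the remaining (**RS**) cases, $W_0\ne0$ almost surely. For $a>1/2$, (5) gives $S_k\to\infty$ almost surely. For $a=1/2$, it gives $S_k\to|Z+J^{-1/2}W_0|^2$ in law, with $Z$ standard Gaussian. The vector $Z$ is independent of $W_0$, because finitely many data do not affect the limit of $\sqrt k\,\bar s_k$. Conditionally on $W_0$, the limit is a noncentral $\chi^2_r$ variable, which is at most $c_\alpha$ with probability strictly between $0$ and $1-\alpha$. $\square$
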